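# THE PRICE OF UNKNOWN ANGLES IN NON-ADAPTIVE SPLITTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenoir and Mahey proposed to speed up the Douglas-Rachford method by skipping averaging steps according to a prescribed sequence. They left open how to choose it when the spiraling angles are unknown. We answer this question, in the worst-case sense, for non-expansive operators on Hilbert spaces which have a fixed point and satisfy a linear error bound with unknown constant $\kappa$. We compare with all non-adaptive methods, whose queries and outputs combine past residuals with prescribed, possibly random, coefficients. Let $T(\kappa,m)$ be a nondecreasing target for the number of evaluations after which the expected distance to the solutions stays reduced by the factor $\mathrm e^{-m}$. It is attainable up to a constant factor if and only if $O(t)$ integer pairs satisfy $T(\kappa,m)\le t$, and a deterministic averaging sequence then attains it. In particular, no non-adaptive method achieves $O(\kappa m)$. On the range $1\le\kappa\le K$, $1\le m\le M$, the smallest possible factor in front of $\kappa m$ is $(2/\pi+o(1))\ln\min(K,M)$ as $\min(K,M)\to\infty$, and random averaging sequences attain it.

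*Key words and phrases.* Operator splitting, foldings, error bounds, fixed-step methods.

## 1. Introduction

We are concerned with the number of subproblem resolutions that a splitting method needs for the problem

$$\text{Minimize}\quad F(y)+C(y),\tag{1}$$

where $F$ and $C$ are closed proper convex functions, typically a separable cost and a coupling term. The methods of Lions and Mercier [11] seek a fixed point of a non-expansive operator $\mathcal F$, the product of two generalized reflections. The Douglas-Rachford method iterates $\frac12(I+\mathcal F)$. For polyhedral data, $\mathcal F$ is a folding in the sense of Lawrence and Spingarn [8], and the iterates eventually spiral around their limit. Lenoir and Mahey [9] proposed to choose an *averaging sequence* $L_1,L_2,\dots$ and to perform the steps

$$s\leftarrow\tfrac12\big(s+\mathcal F^{L_l}s\big).\tag{2}$$

On a rotation of angle $\theta$, these steps multiply the error by $\prod_l|\cos(L_l\theta/2)|$. Since the angles are hard to predict, the choice of the sequence was left open.

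The global counterpart of the smallest angle is the constant $\kappa$ of an error bound, equal to $1/\sin(\theta/2)$ for a rotation. To divide the distance to the solutions by $\mathrm e^m$, the Douglas-Rachford method takes $O(\kappa^2m)$ evaluations of $\mathcal F$. If $\kappa$ is known, restarting Halpern's iteration takes $O(\kappa m)$, by the estimate of [10]. For linear programs, restarts triggered by the observed progress give comparable bounds without this knowledge [1, 12].

Recursion (2) belongs to another family, that of methods with prescribed coefficients. These are well understood in the absence of an error bound [14, 17]. For an unknown growth constant, the closest work concerns convex minimization. Arjevani and Shamir [2] studied the limitations of oblivious algorithms, and Roulet and d'Aspremont [16] used grids of restart periods at a polylogarithmic cost. For accelerated coordinate descent, Fercoq and Qu [6] gave a prescribed restart schedule which loses a factor of order $\ln\kappa+\ln m$, in our notation. To our knowledge, the attainable complexities had not been characterized.

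We characterize them here, and show that skipping averages is enough to reach all of them. All our bounds are global. They assume only non-expansiveness, a fixed point and the error bound.

Section 3 shows that the pairs $(\kappa,m)$ which a non-adaptive method serves within $t$ evaluations fill an area of at most $\pi t/2$. Section 4 proves a converse up to a constant factor. Thus every non-adaptive method, whatever its momentum, anchors or scheduled restarts, is matched within an absolute factor by one deterministic averaging sequence, simultaneously for all integers $\kappa\ge2$ and $m\ge1$. For nondecreasing $\Phi$, the complexity $O(\kappa\Phi(m))$ is attainable exactly when $\sum1/\Phi(m)<\infty$.

Section 5 shows that the cosine formula of [9] approximately bounds the error of any operator in our class, if the steps are taken at a random time along a long unaveraged orbit. In Section 6 we use this to find the leading constant for randomized non-adaptive methods: the best overhead over $\kappa m$ on the range $\kappa\le K$, $m\le M$ is asymptotic to $\frac2\pi\ln\min(K,M)$. To first order, the whole nonlinear class is then no harder than the intersection of two lines in the plane.

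## 2. Technical background

Let $N_F=2(I+\partial F)^{-1}-I$. If $\bar s$ is a fixed point of $\mathcal F=N_C\circ N_F$, then $(I+\partial F)^{-1}\bar s$ solves (1). From now on, $\mathcal F$ is any non-expansive operator on a real Hilbert space whose set $Z$ of fixed points is nonempty. This set is closed and convex. We write $\Pi$ for projections and

$$d(x)=\operatorname{dist}(x,Z),\qquad \delta_L(x)=\|x-\mathcal F^Lx\|,\qquad J_L=\tfrac12(I+\mathcal F^L).$$

**Definition 2.1.** For $\kappa\ge1$, the class $\mathcal P(\kappa)$ consists of the problems $(\mathcal F,s^0)$ such that

$$d(x)\le\frac\kappa2\,\delta_1(x)\qquad\forall x\in\Omega,\tag{3}$$

where $\Omega$ is the closed ball of center $\Pi_Zs^0$ and radius $d(s^0)$.

The ball $\Omega$ is invariant under $\mathcal F$ and all the $J_L$. If $F$ and $C$ are piecewise linear-quadratic on $\mathbb R^n$, then $\mathcal F$ is piecewise affine and (3) holds for some $\kappa$ by [15]. This covers solvable linear and convex quadratic programs, degenerate or not.

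**Definition 2.2.** A *non-adaptive method* queries points $x^k$ and, after $N$ evaluations, outputs $s^N$, where

$$x^k=s^0+\sum_{j<k}h_{kj}(\mathcal Fx^j-x^j),\qquad s^N=s^0+\sum_{j<N}h'_{Nj}(\mathcal Fx^j-x^j).$$

The real coefficients may be random, but do not depend on the problem. For $m>0$, the *complexity* $\mathcal N(\kappa,m)$ is the least integer $N$, or $+\infty$ if there is none, such that

$$\mathbb E\,d(s^{N'})\le \mathrm e^{-m}d(s^0)$$

for all $N'\ge N$ and all problems in $\mathcal P(\kappa)$.

The complexity is nondecreasing in both variables. An averaging sequence is a non-adaptive method whose output is the last averaged point.

A *word* is a finite sequence $W=(L_1,\dots,L_q)$ of positive integers. We set

$$|W|=\sum_lL_l,\qquad J_W=J_{L_q}\circ\dots\circ J_{L_1},\qquad p_W(\theta)=\prod_l|\cos(L_l\theta/2)|,$$

and call $|W|$ its cost. We denote by $\nu_W$ the law of $\sum_l\beta_lL_l$, where the $\beta_l$ are independent and uniform on $\{0,1\}$.

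Each $J_W$ is non-expansive. The parallelogram identity at $\Pi_Zx$ gives

$$d(J_Lx)^2\le d(x)^2-\tfrac14\delta_L(x)^2.\tag{4}$$

In particular, $d(J_1x)^2\le(1-\kappa^{-2})d(x)^2$ on $\Omega$.

We say that a possibly random word $W$ *gains $g$ at $\kappa$* if $\mathbb E\,d(J_Wx)\le \mathrm e^{-g}d(x)$ for every problem in $\mathcal P(\kappa)$ and every $x\in\Omega$. Every word gains $0$. By conditioning, the gains of independent words add under concatenation.

**Lemma 2.1.** *Consider countably many independent nonempty random words, called jobs. Each has a deterministic cost bound and a deterministic positive deadline. Suppose that, for every $t$, the cost bounds of the jobs with deadline at most $t$ sum to at most $\Gamma t$. Concatenate the jobs by nondecreasing deadline, and continue with ones if there are finitely many. Then $\mathcal N(\kappa,m)\le\Gamma t$ whenever the jobs with deadline at most $t$ gain $m$ in total at $\kappa$.*

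*Proof.* These jobs form a prefix of cost at most $\Gamma t$. Later steps do not increase $d$, by (4). □

## 3. Limits of non-adaptive methods

The next bound uses only plane rotations. Its proof is a classical argument of potential theory. Integral conditions of this kind govern the fast decreasing polynomials of Ivanov and Totik [7].

**Theorem 3.1.** *For every non-adaptive method and every $t>0$, the set*

$$\mathcal A_t=\{(\kappa,m):\ \kappa\ge1,\ m>0,\ \mathcal N(\kappa,m)\le t\}$$

*has area at most $\pi t/2$.*

*Proof.* Let $N=\lfloor t\rfloor$ and $D(\kappa)=\sup\{m:(\kappa,m)\in\mathcal A_t\}$, with $\sup\emptyset=0$. The function $D$ is nonincreasing.

Take for $F$ and $C$ the indicators of two lines through the origin of $\mathbb R^2=\mathbb C$, so that $\mathcal F$ is the multiplication by $\mathrm e^{i\theta}$, $0<\theta<2\pi$. With $\xi=\cot(\theta/2)$, this problem belongs to $\mathcal P(\sqrt{1+\xi^2})$, and $\mathrm e^{i\theta}=(\xi+i)/(\xi-i)$. We have $s^N=p(\mathrm e^{i\theta})s^0$, where $p$ is a random polynomial of degree at most $N$ with $p(1)=1$. Hence

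$$p(\mathrm e^{i\theta})=\prod_{k=1}^N\frac{\xi-a_k}{\xi-i}$$

for some complex numbers $a_k$.

Fix $X>0$ with $D(\sqrt{1+X^2})>0$; if there is none, the area is zero. Let $\omega$ be the law of $X\cos\phi$ for uniform $\phi$. Its density on $[-X,X]$ is at least $1/(\pi X)$. Any $a\in\mathbb C$ can be written $\frac X2(w+w^{-1})$ with $|w|\ge1$, and then

$$|X\cos\phi-a|=\frac X{2|w|}|w-\mathrm e^{i\phi}|\,|w-\mathrm e^{-i\phi}|,\qquad \int\ln|\xi-a|\,d\omega=\ln\frac X2+\ln|w|.$$

For $a=i$, we have $\ln|w|=\operatorname{arsinh}(1/X)\le1/X$. Therefore $\int\ln|p|\,d\omega\ge-N/X$ for every realization.

For $|\xi|\le X$, Jensen's inequality gives $\mathbb E\ln|p|\le-D(\sqrt{1+\xi^2})$. We may exchange expectation and integral because $\ln|p|\le|p|$ and $\mathbb E|p|\le1$. Thus

$$\frac2{\pi X}\int_0^XD\big(\sqrt{1+\xi^2}\big)\,d\xi\le\frac NX.$$

For $\kappa=\sqrt{1+\xi^2}$ we have $d\kappa\le d\xi$. Letting $X$ increase to its supremum gives $\int_1^\infty D\le\pi N/2$. □

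Before the worst case over angles is taken, every word uses exactly this area. At a given cost, a gain on some angles is therefore paid for on others, as in Figure 3 of [9].

**Proposition 3.1.** *Let $\psi(x)=-\ln|\cos(x/2)|$. With $\xi=\cot(\theta/2)$, we have*

$$\int_0^\infty\frac{\psi(x)}{x^2}\,dx=\frac\pi4,\qquad -\int_0^\infty\ln p_W(\theta)\,d\xi=\frac\pi2|W|.\tag{5}$$

*Proof.* Since $\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2}=1/(4\sin^2(\theta/2))$,

$$\int_0^\infty\psi(L\theta)\,d\xi=\int_0^\pi\frac{\psi(L\theta)}{2\sin^2(\theta/2)}\,d\theta=2L\int_0^\infty\frac{\psi(x)}{x^2}\,dx.$$

For $L=1$, the left side is $\frac12\int_0^\infty\ln(1+\xi^{-2})\,d\xi=\pi/2$. □

**Remark 3.1.** Theorem 3.1 does not cover arbitrary selections of the output. It does extend to the best of several separate non-adaptive runs which share the evaluations in a prescribed way and never increase the initial error on rotations. Indeed, their polynomials satisfy $\min_j|p_j|\ge|\prod_jp_j|$ on the unit circle, and the product has degree at most $N$.

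## 4. Accelerating the convergence without the angles

### 4.1. Staircases

For a nonlinear operator the $J_L$ do not commute, so a long step might undo the work of shorter ones. We control this through

$$V_L(x)=\Big(\frac1L\sum_{j=0}^{L-1}\delta_j(x)^2\Big)^{1/2}.$$

**Lemma 4.1.** *For all $x$ and $L\ge1$:*

i) $\delta_L(J_Lx)\le\delta_L(x)$,

ii) $V_L(J_Lx)\le V_L(x)$,

iii) $V_{2L}(x)\le V_L(x)+\delta_L(x)/\sqrt2$.

*Proof.* Statement i) holds because $\delta_L(x)=2\|x-J_Lx\|$ and $J_L$ is non-expansive.

For ii), let $y=J_Lx$, $x_j=\mathcal F^jx-y$ and $t_j=\mathcal F^jy-y$, so that $x_L=-x_0$. For $0<j<L$, the non-expansiveness of $\mathcal F^j$ gives

$$\|t_j-x_j\|\le\|x_0\|,\qquad\|t_j+x_0\|\le\|x_{L-j}\|.$$

Adding the squares, we get

$$2\|t_j\|^2-2\langle t_j,x_j-x_0\rangle\le\|x_{L-j}\|^2-\|x_j\|^2.$$

The right sides sum to zero over $j$. Since $\|t_j\|=\delta_j(y)$ and $\|x_j-x_0\|=\delta_j(x)$, the Cauchy-Schwarz inequality gives ii).

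Statement iii) follows from $\delta_{L+j}\le\delta_j+\delta_L$ and Minkowski's inequality. □

**Lemma 4.2.** *For $y\in\Omega$ and $n\ge2$, there is $w\in\Omega$ with $\|y-w\|^2\le2V_n(y)^2$ and $\delta_1(w)=\frac2n\|y-w\|$.*

*Proof.* Let $\beta=2/(n+2)$. The contraction principle gives $w\in\Omega$ with $w=\beta y+(1-\beta)\mathcal Fw$, that is, $w-\mathcal Fw=\frac2n(y-w)$. Put $a_j=\|w-\mathcal F^jy\|^2$. For $j\ge1$,

$$a_j=\beta\delta_j(y)^2+(1-\beta)\|\mathcal Fw-\mathcal F^jy\|^2-\tfrac2na_0\le\beta\delta_j(y)^2+(1-\beta)a_{j-1}-\tfrac2na_0.$$

Summing for $1\le j<n$ yields

$$\Big(\frac{2(n-1)}n-\frac n{n+2}\Big)a_0\le\frac{2n}{n+2}V_n(y)^2.$$

For $n\ge2$, the coefficient on the left is at least $n/(n+2)$. □

For integers $a,k\ge1$, the *staircase* $S(a,k)$ consists of the lengths $2^i$, $i=0,\dots,a-1$, in increasing order, where $2^i$ is repeated $k_i=k(a-i)(a-i+1)/2$ times. For instance, $S(3,1)=(1,1,1,1,1,1,2,2,2,4)$. Direct summation gives

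$$|S(a,k)|\le4k\,2^a,\qquad\sum_i1/k_i\le2/k.$$

**Proposition 4.1.** *Let $x\in\Omega$, $n=2^a$ and $y=J_{S(a,k)}x$. Let $\mathcal E$ be the sum of the squared distances between successive averaged points from $x$ to $y$. Then $\mathcal E\le d(x)^2-d(y)^2$, and there is $w\in\Omega$ with*

$$\|y-w\|^2\le8\mathcal E/k,\qquad\delta_1(w)=\tfrac2n\|y-w\|.\tag{6}$$

*Under (3), we have*

$$d(y)^2\le\frac8k\Big(1+\frac\kappa n\Big)^2\mathcal E.\tag{7}$$

*In particular, $S(a,1)$ gains $1/65$ at every $\kappa\le2^a$.*

*Proof.* The first claim follows from (4). Let $y_i$ be the point reached after the steps of length $2^i$, let $\mathcal E_i$ be their contribution to $\mathcal E$, and put $y_{-1}=x$. By Lemma 4.1 i), $\mathcal E_i\ge k_i\delta_{2^i}(y_i)^2/4$. By ii) and iii),

$$V_{2^{i+1}}(y_i)\le V_{2^i}(y_{i-1})+\sqrt{2\mathcal E_i/k_i}.$$

Since $V_1=0$, summation and the Cauchy-Schwarz inequality give $V_n(y)^2\le4\mathcal E/k$. Lemma 4.2 gives (6). Then (7) follows from $d(y)\le\|y-w\|+\frac\kappa2\delta_1(w)$.

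For $k=1$ and $\kappa\le n$, we obtain $d(y)^2\le\frac{32}{33}d(x)^2$, and $\ln\frac{33}{32}\ge\frac2{65}$. □

### 4.2. Attainable complexities

We now share the time between staircases of different sizes. The idea of such a sharing goes back to the restart strategies of Luby, Sinclair and Zuckerman [13]; see also [6]. In this subsection, $\kappa\ge2$ and $m\ge1$ are integers.

**Algorithm 1**

> **Require:** $s=s^0$ and a target $T(\kappa,m)$
>
> **for all** integers $a,m\ge1$ with $T(2^{a-1}+1,m)<\infty$, in nondecreasing order of this value, **do**
>
> &emsp;apply $s\leftarrow J_{S(a,1)}s$ sixty-five times
>
> **end for** (if the list is finite, continue with $J_1$)

**Theorem 4.1.** *Let $T$ take values in $]0,+\infty]$ and be nondecreasing in each variable. Let $n_T(t)$ be the number of integer pairs $\kappa\ge2$, $m\ge1$ with $T(\kappa,m)\le t$.*

i) *If a non-adaptive method satisfies $\mathcal N\le T$, then $n_T(t)\le\pi t/2$ for all $t>0$.*

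ii) *If $\sigma>0$ and $n_T(t)\le\sigma t$ for all $t>0$, then Algorithm 1 satisfies $\mathcal N\le1040\,\sigma T$.*

*Proof.* For i), each counted pair contributes the square $]\kappa-1,\kappa]\times]m-1,m]$ to $\mathcal A_t$. These squares are disjoint, so Theorem 3.1 applies.

For ii), regard the pass $(a,m)$ of the loop as a job with deadline $T(2^{a-1}+1,m)$. It costs at most $260\cdot2^a$ and gains $1$ at every $\kappa\le2^a$.

Fix $t$ and $m$, and let $r$ be the number of $\kappa$ with $T(\kappa,m)\le t$. The job $(a,m)$ is due by $t$ exactly when $2^{a-1}\le r$. These jobs cost at most $1040r$ in total. Summing over $m$, Lemma 2.1 applies with $\Gamma=1040\sigma$.

Finally, if $2^{a-1}<\kappa\le2^a$, the jobs $(a,1),\dots,(a,m)$ are all due by $T(\kappa,m)$. □

**Corollary 4.1.** *For every non-adaptive method, there is a deterministic averaging sequence whose complexity is at most $1634$ times as large for all integers $\kappa\ge2$ and $m\ge1$.*

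*Proof.* Take for $T$ the complexity of the method, and $\sigma=\pi/2$. □

**Corollary 4.2.** *For a positive nondecreasing sequence $\Phi$, the following statements are equivalent:*

i) $\sum_j1/\Phi(j)<\infty$,

ii) *some non-adaptive method has $\mathcal N=O(\kappa\Phi(m))$,*

iii) *some non-adaptive method has $\mathcal N=O(m\Phi(\kappa))$,*

iv) *some deterministic averaging sequence has $\mathcal N=O(\min\{\kappa\Phi(m),m\Phi(\kappa)\})$.*

*Proof.* For the targets in ii) and iii), $n_T(t)$ equals respectively

$$\sum_{m\ge1}\big(\lfloor t/\Phi(m)\rfloor-1\big)^+\qquad\text{and}\qquad\sum_{\kappa\ge2}\lfloor t/\Phi(\kappa)\rfloor.$$

Dividing by $t$ and letting $t\to\infty$ in finite partial sums, we see that either count can be $O(t)$ only under i). Conversely, the target in iv) has $n_T(t)\le2t\sum_j1/\Phi(j)$. Theorem 4.1 concludes, since iv) implies ii) and iii). □

Thus $O(\kappa m)$ is impossible. On the other hand, for each $\varepsilon>0$, one fixed sequence achieves $O\big(\kappa m\ln^{1+\varepsilon}(1+\min(\kappa,m))\big)$.

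### 4.3. Comparison with an adaptive rule

The loss is due to non-adaptivity. The doubling device of adaptive restarts removes it within the same family of steps.

**Proposition 4.2.** *There is a rule choosing the lengths in (2) from the observed displacements which, for all $\kappa,m\ge1$, reduces $d$ by the factor $\mathrm e^{-m}$ on $\mathcal P(\kappa)$ in $O(\kappa m)$ evaluations.*

*Proof.* A round at scale $n=2^a$ consists of $160$ staircases $S(a,1)$ and records the value $\mathcal E$ of the last one. Start with $n=2$. Double $n$ whenever two consecutive rounds at that scale give $\mathcal E_{\rm new}>\mathcal E_{\rm old}/4$.

If $n\ge\kappa$, Proposition 4.1 gives $\mathcal E_{\rm new}\le32(32/33)^{159}\mathcal E_{\rm old}\le\mathcal E_{\rm old}/4$. Hence $n\le2\kappa$ throughout. After $j$ rounds at scale $n$ without doubling, $\mathcal E\le4^{1-j}d(s^0)^2$. By (7), only $O(m+\ln(1+\kappa/n))$ rounds occur at this scale before the accuracy is reached. Each costs $O(n)$, and the sum over dyadic $n\le2\kappa$ is $O(\kappa m)$. □

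## 5. Spiraling beyond the polyhedral case

A general operator has no angles. However, along an orbit $y_j=\mathcal F^jy$, the distances $\|y_j-y_{j+k}\|$ are nonincreasing in $j$, so $\mathcal F$ is almost isometric most of the time. This mechanism is classical in nonlinear ergodic theory [3, 5]. We need a version which is uniform over the class and turns (3) into a lower bound on the angles.

**Theorem 5.1.** *For every $\eta\in\,]0,1[$ there is a constant $H_\eta$ with the following property. Consider a problem in $\mathcal P(\kappa)$, a point $y\in\Omega$, a word $W=(L_l)$ and an integer*

$$H\ge H_\eta\Big(\kappa+\big(\textstyle\sum_l\sqrt{L_l}\big)^2\Big).\tag{8}$$

*Let $\rho=\max\{p_W(\theta):\ 2(1-\eta)/\kappa\le\theta\le\pi\}$. Then*

$$\Big(\frac1H\sum_{j=0}^{H-1}d(J_W\mathcal F^jy)^2\Big)^{1/2}\le(\rho+\eta)\,d(y).$$

*Proof.* The case $d(y)=0$ is trivial, so we rescale to $d(y)=1$. Put $y_j=\mathcal F^jy$, $z_j=\Pi_Zy_j$ and $e_j=y_j-z_j$, so that $\|e_j\|\le1$. For a finitely supported real sequence $\nu=(\nu_k)_{k\ge0}$, set

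$$y^\nu_j=\sum_k\nu_ky_{j+k},\qquad\hat\nu(\theta)=\sum_k\nu_k\mathrm e^{ik\theta},$$

and define $z^\nu_j$ and $e_j^\nu$ in the same way. For a sequence of vectors or numbers indexed by $j$, we use the seminorm $[f]=(\frac1H\sum_{j=0}^{H-1}\|f_j\|^2)^{1/2}$. If $v_j\in[0,1]$ is nonincreasing, telescoping gives

$$\big[\sqrt{v_j-v_{j+L}}\,\big]\le\sqrt{L/H}.\tag{9}$$

*Step 1: words act almost linearly.* For a probability $\nu$, consider the variance

$$v_j=\sum_k\nu_k\|y_{j+k}-y_j^\nu\|^2=\tfrac12\sum_{k,l}\nu_k\nu_l\|y_{j+k}-y_{j+l}\|^2.$$

It is nonincreasing in $j$. It is at most $1$, since the orbit stays in the unit ball around $z_0$. Averaging the inequalities $\|\mathcal F^Lw-y_{j+k+L}\|^2\le\|w-y_{j+k}\|^2$ gives, for every $w$,

$$\|\mathcal F^Lw-y^\nu_{j+L}\|^2\le\|w-y_j^\nu\|^2+v_j-v_{j+L}.\tag{10}$$

The case $w=y_j^\nu$ is Zarantonello's inequality [18]. With (9), it gives

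$$\big[J_Ly_j^\nu-\tfrac12(y_j^\nu+y^\nu_{j+L})\big]\le\tfrac12\sqrt{L/H}.$$

Since each $J_L$ is non-expansive, induction on the word yields

$$\big[J_Wy_j-y_j^{\nu_W}\big]\le\tfrac12\sum_l\sqrt{L_l/H}.\tag{11}$$

*Step 2: the error bound passes to means.* Let $\nu$ be a probability, $u=y_j^\nu$ and $u^+=y^\nu_{j+1}$. The contraction principle gives $w\in\Omega$ with

$$w=\Pi_\Omega\big(u+(1-\kappa^{-1})(\mathcal Fw-u^+)\big).$$

Put $b=\|\mathcal Fw-u^+\|$. Both $u$ and $\mathcal Fw$ lie in $\Omega$, so

$$\|w-u\|\le(1-\kappa^{-1})b,\qquad\|w-\mathcal Fw\|\le\|u-u^+\|+b/\kappa.$$

The first inequality and (10) give $b^2\le\kappa(v_j-v_{j+1})$. Applying (3) at $w$, we get $d(u)\le\frac\kappa2\|u-u^+\|+\frac32b$. With $\nu'_k=\frac\kappa2(\nu_k-\nu_{k-1})$ and $\nu_{-1}=0$, this implies

$$[d(y^\nu)]\le[y^{\nu'}]+\tfrac32\sqrt{\kappa/H}.\tag{12}$$

*Step 3: the projections move little.* Let $\nu$ be supported in $\{0,\dots,N\}$ and put $\zeta_j=(d(y_j)^2-d(y_{j+N})^2)^{1/2}$. By (9), $[\zeta]\le\sqrt{N/H}$. For $k\le N$,

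$$\|z_{j+k}-z_j\|^2\le\|y_{j+k}-z_j\|^2-\|e_{j+k}\|^2\le\zeta_j^2.$$

Consequently,

$$[y^\nu-e^\nu]\le\|\nu\|_1\sqrt{N/H}\qquad\text{if }\textstyle\sum_k\nu_k=0.\tag{13}$$

If instead $\nu$ is a probability, then $z^\nu_j\in Z$, so $d(y_j^\nu)\le\|e_j^\nu\|$. Moreover, for $z\in Z$, the inequalities $\langle e_{j+k},z-z_{j+k}\rangle\le0$ give

$$\langle e_j^\nu,z-z_j^\nu\rangle\le\sum_k\nu_k\|z_{j+k}-z_j^\nu\|\le\Big(\sum_k\nu_k\|z_{j+k}-z_j\|^2\Big)^{1/2}\le\zeta_j.$$

Hence $\|y_j^\nu-z\|^2\ge\|e_j^\nu\|^2-2\zeta_j$. We obtain

$$[d(y^\nu)]^2\le[e^\nu]^2\le[d(y^\nu)]^2+2\sqrt{N/H}.\tag{14}$$

*Step 4: the distribution of angles.* In the complexified space, define the measure

$$d\mu=\frac1{2\pi H}\Big\|\sum_{j=0}^{H-1}e_j\mathrm e^{-ij\theta}\Big\|^2d\theta\qquad\text{on }[-\pi,\pi].$$

Its mass is at most $1$. Let $\nu$ be supported in $\{0,\dots,N\}$, and let $\tilde e$ be the extension of $e_0,\dots,e_{H-1}$ by zero. Parseval's identity gives $\int|\hat\nu|^2d\mu=\frac1H\sum_{j\in\mathbb Z}\|\tilde e^\nu_j\|^2$. This sum differs from the one defining $[e^\nu]^2$ in at most $2N$ terms, each by at most $\|\nu\|_1^2$. Thus

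$$\Big|[e^\nu]^2-\int|\hat\nu|^2d\mu\Big|\le2\|\nu\|_1^2N/H.\tag{15}$$

*Step 5: small angles have little mass.* Let $f(x)=\sin^2x/(\pi x^2)$. The numbers $\kappa^{-1}f(k/\kappa)$, $k\in\mathbb Z$, are the Fourier coefficients of

$$\chi(\theta)=(1-\kappa|\theta|/2)^+\qquad\text{on }[-\pi,\pi].$$

They form a probability, and the absolute values of their successive differences sum to $O(1/\kappa)$. Let $A$ be large. Since $f$ and $f'$ are $O(x^{-2})$ at infinity, the part with $|k|>A\kappa$ has mass $O(1/A)$, and the same sum for this part is $O(1/(A\kappa))$.

Remove this part, normalize and translate. We obtain a probability $\nu$ supported in $[0,2A\kappa]$ such that

$$\|\nu'\|_1=O(1),\qquad|\hat\nu|=\chi+O(1/A),\qquad|\widehat{\nu'}|\le\frac{\kappa|\theta|}2\chi+O(1/A),$$

uniformly in $\theta$ and with absolute constants.

Below, $o(1)$ denotes quantities which tend to zero as $H_\eta\to\infty$ with $A$ fixed, uniformly in all data satisfying (8). By (14), (12) and (13) applied to $\nu'$, we have $[e^\nu]\le[e^{\nu'}]+o(1)$. By (15),

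$$\int\chi^2\,(1-\kappa^2\theta^2/4)\,d\mu\le O(1/A)+o(1).$$

The integrand is at least $\chi^3$. Therefore

$$\mu\{|\theta|<2(1-\eta)/\kappa\}\le\eta^{-3}\big(O(1/A)+o(1)\big).\tag{16}$$

Finally, $|\hat\nu_W|=p_W\le1$ and $|W|\le(\sum_l\sqrt{L_l})^2$. So (11), (14) and (15) give

$$[d(J_Wy_j)]\le\Big(\int p_W^2\,d\mu\Big)^{1/2}+o(1).$$

The integral is at most $\rho^2$ plus the mass in (16). It remains to choose $A$, and then $H_\eta$, large enough in terms of $\eta$. □

## 6. The asymptotically optimal overhead

Let $K,M\in[1,+\infty]$, with $\Lambda=\min(K,M)$ finite. The *overhead* of a method is the supremum of $\mathcal N(\kappa,m)/(\kappa m)$ over real numbers $1\le\kappa\le K$ and $1\le m\le M$.

**Theorem 6.1.**

i) *Every non-adaptive method has overhead at least $\frac2\pi\ln\Lambda$.*

ii) *For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $K,M$ as above, some random averaging sequence has overhead at most $(\frac2\pi+\varepsilon)\ln\Lambda+c_\varepsilon$.*

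We first build words which waste almost none of the area (5) on rotations. Theorem 5.1 transfers them to nonlinear operators, but only after a run of unaveraged steps much longer than the word. We avoid paying for this run by replacing it with the short steps needed anyway for smaller values of $\kappa$.

### 6.1. Efficient words for rotations

**Lemma 6.1.** *Let $0<\varepsilon\le\frac12$. There are an integer $B\ge2$, an even integer $c$, numbers $\lambda\ge1$ and $\gamma,Q>0$, and words $W_n$, $n\ge1$, such that:*

i) $|W_n|\le(c-1)n$, *and the square roots of the lengths in $W_n$ sum to at most $Q\sqrt n$,*

ii) $p_{W_n}(\theta)\le\exp(-\gamma n/\kappa)$ *whenever $\lambda n\le\kappa\le\lambda Bn$ and $2(1-\varepsilon)/\kappa\le\theta\le\pi$,*

iii) $c/(\gamma\ln B)\le\frac2\pi(1-\varepsilon)^{-3}$.

*Proof.* By (5), there is a continuous function $g$, compactly supported in some interval $]0,A]$, with $0\le g(x)\le\psi(x)/x^2$ and $\int g>(1-\varepsilon)\pi/4$. By convergence of its Riemann sums, there is $\omega_1\in\,]0,1]$ such that, for every integer $P\ge1$,

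$$\sum_{\ell=1}^P\frac{\psi(\ell\omega)}{\ell^2}\ge\omega^2\sum_{\ell\ge1}g(\ell\omega)\ge(1-\varepsilon)\frac\pi4\omega\qquad\text{if }A/P\le\omega\le\omega_1.\tag{17}$$

Set

$$\lambda=\frac\pi{2\psi(\omega_1)},\qquad P=\lceil A\lambda B\rceil,\qquad q=(P!)^2,\qquad\gamma=(1-\varepsilon)^2\frac\pi2q.$$

Note that $\psi(\omega_1)\le\ln2$, so $\lambda\ge1$.

The word $W_n$ contains $q/\ell^2$ copies of the length $\ell n$ for each $\ell\le P$. It also contains $q$ copies of the dyadic word $(1,2,\dots,2^{a-1})$, where $2n\le2^a<4n$. Its cost is at most $qn(\ln P+5)$. Hence i) holds with an even $c\le q(\ln P+8)$ and with $Q$ independent of $n$. Since $A$ and $\lambda$ do not depend on $B$, iii) holds for large $B$.

For ii), put $\omega=n\theta$, so that $\omega\ge1/(\lambda B)\ge A/P$. If $\omega\le\omega_1$, then (17) gives the claim. Otherwise it suffices to show $-\ln p_{W_n}(\theta)\ge q\psi(\omega_1)$, because $q\psi(\omega_1)\ge\gamma/\lambda\ge\gamma n/\kappa$. For $\omega_1<\omega\le\pi$, the $q$ copies of the length $n$ give this bound. For $\omega>\pi$, each dyadic word contributes the factor

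$$\frac{|\sin(2^a\theta/2)|}{2^a\sin(\theta/2)}\le\frac\pi{2^a\theta}\le\frac12,$$

which gives it as well. □

### 6.2. Inserting a word among shorter ones

A word made of short steps approximately follows the unaveraged orbit. This is a variant of Chernoff's lemma [4].

**Lemma 6.2.** *Let $U$ be a word and let $\Sigma$ have law $\nu_U$. For every $w$ and every integer $j\ge0$,*

$$\|J_Uw-\mathcal F^jw\|\le\delta_1(w)\,\mathbb E|\Sigma-j|.$$

*Proof.* The claim is clear for the empty word. Suppose it holds for $U$, and put $u=J_Uw$. To append a length $L$, it suffices to show

$$\|\mathcal F^Lu-\mathcal F^jw\|\le\delta_1(w)\,\mathbb E|\Sigma+L-j|.$$

If $j\ge L$, the left side is at most $\|u-\mathcal F^{j-L}w\|$. If $j<L$, it is at most $\|u-w\|+(L-j)\delta_1(w)$. The induction hypothesis concludes in both cases. □

**Lemma 6.3.** *Let $U_1,\dots,U_R$ be words of the same even cost $\Delta\ge2$. Suppose that $\eta$, $\kappa$, $W$ and $H=R\Delta/2$ satisfy (8), and let $\rho$ be as in Theorem 5.1. Put $k=\lceil128/\eta^2\rceil$ and choose $a$ with $\Delta\sqrt R\le2^a<2\Delta\sqrt R$. For $r$ uniform in $\{0,\dots,R-1\}$, form the concatenation*

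$$Y=S(a,k)\,U_1\cdots U_r\,W\,U_{r+1}\cdots U_R.$$

*Then $|Y|\le R\Delta+|W|+8k\Delta\sqrt R$. Moreover, $\mathbb E\,d(J_Yx)\le(\rho+2\eta)d(x)$ for every problem in $\mathcal P(\kappa)$ and every $x\in\Omega$.*

*Proof.* The cost bound is immediate. Let $y=J_{S(a,k)}x$, take $w$ from (6), and write $U=U_1\cdots U_r$.

The law $\nu_U$ has mean $r\Delta/2$ and variance at most $R\Delta^2/4$. So $\mathbb E|\Sigma-j|\le\Delta\sqrt R\le2^a$ for $r\Delta/2\le j<(r+1)\Delta/2$. For these $j$, Lemma 6.2 and (6) give

$$\|J_Uy-\mathcal F^jy\|\le2\|y-w\|+2^a\delta_1(w)=4\|y-w\|\le\eta\,d(x).$$

Hence $d(J_Yx)\le d(J_W\mathcal F^jy)+\eta\,d(x)$. Averaging over these $j$ and over $r$ makes $j$ uniform in $\{0,\dots,H-1\}$. Theorem 5.1 and $d(y)\le d(x)$ conclude. □

**Proposition 6.1.** *For every $\varepsilon_0>0$, there are an integer $\bar B\ge2$ and numbers $\bar\lambda\ge1$, $\bar\gamma,\bar c>0$ with*

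$$\frac{\bar c}{\bar\gamma\ln\bar B}\le\frac2\pi+\varepsilon_0$$

*and the following property. For every integer $n\ge1$, some random word of cost at most $\bar cn$ gains $\bar\gamma n/\kappa$ at every $\kappa\in[\bar\lambda n,\bar\lambda\bar Bn]$.*

*Proof.* Fix a small $\varepsilon$ and take the data of Lemma 6.1. Put $\gamma'=(1-\varepsilon)\gamma$. Choose $\eta\in\,]0,\varepsilon]$ such that

$$\mathrm e^{-\gamma x}+2\eta\le \mathrm e^{-\gamma'x}\qquad\text{for }1/(\lambda B)\le x\le1/\lambda,\tag{18}$$

and let $k$ be as in Lemma 6.3. Then choose positive integers $h_0$, $h$ and $G$, in this order, such that with $R=B^G$,

$$h_0c/2\ge H_\eta(\lambda B+Q^2),\qquad h\ge h_0/\varepsilon,\qquad\sqrt R\ge8k(h_0+h)c.\tag{19}$$

We define random words $Y_i(n)$, $0\le i\le h$, of cost exactly $(h_0+i)cnR^i$. The word $Y_0(n)$ consists of ones. To form $Y_i(n)$, insert $W_{nR^i}$ among $R$ independent copies of $Y_{i-1}(n)$ as in Lemma 6.3, at an independent position. By (19), the staircase costs at most $nR^i$, while $W_{nR^i}$ costs at most $(c-1)nR^i$. We can therefore reach the prescribed cost by appending ones.

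Let $1\le i\le h$ and $\lambda nR^i\le\kappa\le\lambda BnR^i$. The first inequality in (19) gives (8) for the insertion at level $i$. We apply Lemma 6.3 conditionally on the copies of $Y_{i-1}(n)$. With Lemma 6.1 ii) and (18), it shows that $Y_i(n)$ gains $\gamma'nR^i/\kappa$ at $\kappa$.

Given its insertion position, each higher level is a concatenation of deterministic words and of $R$ independent copies of the preceding level. The gain is therefore multiplied by $R$ at each level. Hence $Y_h(n)$ gains $\gamma'nR^h/\kappa$ at every

$$\kappa\in\bigcup_{i=1}^h[\lambda nR^i,\lambda BnR^i].$$

To fill the gaps between these intervals, concatenate $B^{G-g}$ independent copies of $Y_h(nB^g)$ for each $g=0,\dots,G-1$. The resulting word costs $G(h_0+h)cnR^{h+1}$. It gains $\gamma'nR^{h+1}/\kappa$ at every $\kappa\in[\lambda nR,\lambda nR^{h+1}]$. With $\bar\lambda=\lambda R$ and $\bar B=R^h$, we get

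$$\frac{\bar c}{\bar\gamma\ln\bar B}=\frac{h_0+h}h\cdot\frac c{\gamma'\ln B}\le\frac2\pi\cdot\frac{1+\varepsilon}{(1-\varepsilon)^4}.$$

It suffices to take $\varepsilon$ small enough. □

### 6.3. Proof of Theorem 6.1

Suppose that a method has finite overhead $\Gamma$. Then $\mathcal N(\kappa,\Lambda/\kappa)\le\Gamma\Lambda$ for $1\le\kappa\le\Lambda$. So $\mathcal A_{\Gamma\Lambda}$ has area at least $\Lambda\ln\Lambda$, and Theorem 3.1 gives i).

For ii), apply Proposition 6.1 with $\varepsilon_0=\varepsilon$ and drop the bars. Consider all integers $u,v\ge0$ with $\lambda B^u\le K$ and $\gamma v\le\lambda BM$. For each such pair, create a job consisting of an independent copy of the word with $n=B^u$, with deadline $B^u\max(\lambda,\gamma v)$.

At each positive integer deadline, add also two jobs made of $\lceil2\lambda^2\rceil$ ones. By (3) and (4), each of these gains $1$ at every $\kappa\le\lambda$.

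Let $1\le\kappa\le K$, $1\le m\le M$ and $t=\kappa m$. If $\kappa\le\lambda$, the jobs of the second kind due by $t$ gain $2\lfloor t\rfloor\ge m$. Otherwise, choose $u$ with $\lambda B^u\le\kappa\le\lambda B^{u+1}$. All the jobs $(u,v)$ with $0\le v\le t/(\gamma B^u)$ exist and are due by $t$. Each gains $\gamma B^u/\kappa$, so together they gain at least $t/\kappa=m$.

It remains to bound the cost. For any $t>0$, the jobs due by $t$ cost at most

$$2\lceil2\lambda^2\rceil t+\sum_{u:\ \lambda B^u\le\min(K,t)}\Big(cB^u+\frac c\gamma\min\big(t,\lambda MB^{u+1}\big)\Big).$$

The terms $cB^u$ sum to at most $2ct$. If $\Lambda=K$, there are at most $\log_BK+1$ indices $u$. If $\Lambda=M$, the minima which are smaller than $t$ sum to at most $2t$, and at most $\log_BM+2$ indices remain. In both cases the minima sum to at most $(\log_B\Lambda+4)t$. The total is at most

$$\Big(\frac c{\gamma\ln B}\ln\Lambda+c_\varepsilon\Big)t,$$

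where $c_\varepsilon$ depends only on $\varepsilon$. Lemma 2.1 concludes. □

## 7. Conclusion

Under a linear error bound, choosing an averaging sequence amounts to allocating an area in the $(\kappa,m)$ plane. No non-adaptive method has more than $\pi/2$ units of it per evaluation. Deterministic averaging sequences realize every monotone allocation on the integer pairs up to an absolute factor, and random ones reach the optimal leading constant in the overhead.

We do not know whether deterministic sequences can reach the constant $2/\pi$ on nonlinear problems; for them, Theorem 4.1 gives the right order only. Our constants were not optimized, $c_\varepsilon$ is very large, and we make no claim about practical running times. Finding simple sequences whose constants are close to the lower bound is the natural next step.
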